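# Decompiling linear neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cajal compiles higher-order linear programs to linear neurons, and lets learned networks stand in for parts of a program. We ask about the other direction. If linear neurons answer confidently on every compiled program, must they be running a discrete algorithm? They need not be running a Cajal program, and we determine exactly the types at which boolean answers force them to. But at every type, we prove that they decompile to an ordinary program which copies its arguments and keeps a log. A network of size $n$ has $2^{n+1}$ arbitrary real weights. If its margin is $\gamma$, then $4n^2/\gamma^2$ test runs of its arguments determine its answer, at a cost of $O(n^3/\gamma^2)$ calls. Some networks need $\Omega(n^2/(\gamma\log^6 n))$ calls. The proof extends the polynomial method of query complexity to all Cajal types. Linearity also strengthens the method: with constant error the overhead is cubic, whereas for general polynomials it is quartic.

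## 1 Introduction

This paper looks for a converse to compiler correctness. Velez-Ginorio, Amin, Kording and Zdancewic [1] prove that every Cajal program compiles to linear neurons which behave like it. Their compiler also links programs against learned vectors. At a higher-order type such a vector is a *hypernetwork*, whose inputs are the weights of other networks. Their theorems cover only vectors that the compiler produced. We want to know what the other vectors can do.

Consider a hole of type $(2\multimap2)\multimap(2\multimap2)\multimap2$. Whatever fills it receives the matrices of two programs $f$ and $g$. Write $f_1,f_2$ for the results of $f$ on $\mathsf{tt},\mathsf{ff}$, coded as $+1$ for true and $-1$ for false, and likewise for $g$. Suppose learning finds the bilinear map

$$s=\tfrac12\,(f_1g_1+f_1g_2+f_2g_1-f_2g_2).\tag{1}$$

Its output is always exactly $\pm1$:

▷ If $g_1=g_2$, it returns $f_1g_1$.

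▷ If $g_1\ne g_2$, it returns $f_2g_1$.

So these neurons behave discretely. Yet no Cajal program behaves like them. A Cajal program makes two calls here, and a decision tree of depth two cannot depend on four bits. An ordinary program can do the job with three calls.

```haskell
chsh f g = let y = g True
           in if y == g False then f True == y else f False == y
```

It is not clear that the overhead should stay small. A program sees one path through its argument each time it calls it. A hypernetwork receives an exponentially large matrix describing all paths, and can combine them with weights of either sign. Our main result is that a confident network gains little from this.

> *Linear neurons that are always confident can be replaced by polynomially many unit tests of their arguments.*

We contribute the following.

▷ We classify the types at which every discrete network is a Cajal program (Section 4.1).

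▷ We decompile networks of every type and margin into programs making $O(n^3/\gamma^2)$ calls (Sections 4.2–4.4).

▷ We prove a nearly quadratic lower bound, match it for a natural class of networks, and extend the decompiler to polynomial neurons with the optimal exponent in their degree (Section 5).

The main text outlines the proofs. Appendix A gives the definitions and Appendix B the full arguments.

## 2 Linear programs

We use Cajal as defined in [1]:

$$\tau::=2\mid\tau\multimap\tau\qquad\quad e::=x\mid\mathsf{tt}\mid\mathsf{ff}\mid\mathsf{if}\ e\ \mathsf{then}\ e\ \mathsf{else}\ e\mid\lambda x.e\mid e\,e.$$

Typing has no contraction or weakening. An application splits its variables between function and argument. A conditional splits them between the condition and the branches, and both branches receive the same share. Evaluation is call-by-value, which we take to go from left to right. A function type is *first-order* if all of its parameters are booleans.

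The compiler sends $2$ to $\mathbb R^2$, with $\mathsf{tt}$ and $\mathsf{ff}$ as the standard basis. A function becomes the matrix of its body's results on basis vectors, and application becomes matrix multiplication. A conditional whose condition compiles to $(\alpha_1,\alpha_2)$ becomes $\alpha_1[\![e_2]\!]+\alpha_2[\![e_3]\!]$. We need two facts.

▷ **Linearity.** The vector $[\![e]\!]$ is linear in the vector assigned to each free variable [1, B.9].

▷ **Substitution.** Compiling $e$ with $e'$ substituted for $x$ gives the same result as compiling $e$ with $x$ assigned $[\![e']\!]$. This is [1, B.13] for closed values, and the same induction works for any $e'$.

## 3 Linear neurons

Every type has the form $\tau=A_1\multimap\cdots\multimap A_k\multimap2$. A *network* is any vector $W\in[\![\tau]\!]$, however it was obtained. Its *size* $n$ is the number of occurrences of $2$ in $A_1,\dots,A_k$. Its *arguments* are tuples $a=(a_1,\dots,a_k)$ of closed Cajal values of these types.

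Call each occurrence of a subtype in $A_1,\dots,A_k$ a *port*. There are $2n-k$ ports. Each $A_i$ is an *output* port. The right side of an arrow keeps the direction of the arrow's port, and the left side switches between output and *input*. We write $o$ for output ports and $p$ for input ports.

A *test* $\xi$ assigns a boolean to each boolean input port. A *result* $\eta$ assigns one to each boolean output port. The standard basis of $[\![A_i]\!]$ is indexed by assignments to its boolean ports, so a pair $(\xi,\eta)$ selects one entry of each $[\![a_i]\!]$. Let $[\![a]\!](\xi,\eta)$ be the product of these entries. The network's two output neurons are

$$y_b(a)=\sum_{\xi,\eta}W_b(\xi,\eta)\,[\![a]\!](\xi,\eta),\qquad b\in\{\mathsf{tt},\mathsf{ff}\}.$$

Its *score* is $s=y_{\mathsf{tt}}-y_{\mathsf{ff}}$. Its *decision* is the sign of the score, which is the readout used in the classification experiments of [1].

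▷ $W$ has **margin** $\gamma>0$ if, after rescaling, $\gamma\le|s(a)|\le1$ for all arguments $a$.

▷ $W$ is **discrete** if its output is $[\![\mathsf{tt}]\!]$ or $[\![\mathsf{ff}]\!]$ for all arguments $a$.

Discrete networks have margin 1. Neither definition restricts the size or sign of individual weights.

## 4 Decompiling

### 4.1 An incorrect approach

The obvious target for a decompiler is Cajal itself. This works for very few types.

> **Theorem 1 (Discrete neurons are programs only at the simplest types).** Every discrete network of type $A_1\multimap\cdots\multimap A_k\multimap2$ makes the same decisions as some Cajal program if and only if at most one $A_i$ is a function type, and that type is first-order.

*Outline of Proof.* With a single first-order argument, the output is a boolean-valued affine function of a truth table, so it reads at most one entry. With two, we can build (1). With a higher-order argument, a network can read what that argument passes to its own parameters. For example, it can distinguish

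$$\lambda f.\,\mathsf{if}\ f\,\mathsf{tt}\ \mathsf{then}\ \mathsf{tt}\ \mathsf{else}\ \mathsf{tt}\qquad\text{from}\qquad\lambda f.\,\mathsf{if}\ f\,\mathsf{ff}\ \mathsf{then}\ \mathsf{tt}\ \mathsf{else}\ \mathsf{tt}.$$

No pure simply typed program can do so, linear or not. Details are in B.7.

### 4.2 A correct approach

The first counterexample shows that the target language must be able to copy its arguments. The second shows that it needs an effect. We will see that copying and a log are enough.

We test an argument as a programmer would, by passing it *mocks*. These record how they are called and return the canned answers in $\xi$.

```haskell
mock  p           = ξ(p)                    -- p boolean
mock  p@(o ⊸ p')  = \v -> log (Call p); probe o v; log (Resume p); mock p'

probe o v          = log (Ret o v)          -- o boolean
probe o@(p ⊸ o') v = log (Ret o); probe o' (v (mock p))
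```

A **run** with test $\xi$ executes `probe` $A_i$ $a_i$ for each $i$ and returns the log. It uses each argument once. It makes $n-k$ *calls* between harness and arguments, one for each arrow in their types.

A **tester** is a finite deterministic program which performs runs, chooses each test from the earlier logs, and returns a boolean. It never sees the source code or the matrices of its arguments.

### 4.3 A formal approach

The score is a low-degree polynomial in the entries of the compiled arguments. Query complexity can turn such a polynomial into a decision tree when it is confident on *all* assignments to its variables. But the entries of a compiled matrix are not independent. For example, what a program passes to $f$ can depend on the reply of $g$, or the reverse, but these two dependencies cannot form a cycle. Under a promise on the inputs, polynomials can be exponentially stronger than decision trees (Section 5.3).

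We therefore change variables. Whenever an argument has control, its next *step* is to return or to call a mock. A call step also records which unused mocks are captured by the value being passed. An *address* is a possible history of steps and replies. A **table** chooses a step at every address, and these choices are independent.

A run visits at most $2n$ addresses of a table $x$ and produces a result $\mathrm{out}(x,\xi)$. An address *fits* $\xi$ if the replies in its history agree with $\xi$. Define

$$s(x)=\sum_\xi(W_{\mathsf{tt}}-W_{\mathsf{ff}})\big(\xi,\mathrm{out}(x,\xi)\big),\qquad F(x)=\operatorname{sign}s(x).\tag{2}$$

For tables $x,x'$ and a set $B$ of addresses, let $x^B$ follow $x'$ on $B$ and $x$ elsewhere. Put

$$\partial(S;x,x')=\sum_{B\subseteq S}(-1)^{|B|}F(x^B).$$

A nonempty set $S$ is **coupled** if this is nonzero for some $x,x'$. It is *coupled under* a partial table $\rho$ if, in addition, $S$ avoids the domain of $\rho$ and $x$ can be chosen to extend $\rho$.

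The decompiler turns $W$ into the following tester, which starts with $\rho$ empty.

▷ If $F$ is constant on the tables extending $\rho$, return that value.

▷ Otherwise choose an inclusion-maximal set $S$ that is coupled under $\rho$.

▷ Run a smallest family of tests such that each address in $S$ fits one of them. Add the entries they reveal to $\rho$, and repeat.

### 4.4 Proving the decompiler is correct

> **Theorem 2 (Confident neurons decompile to testers).** For every network of size $n$ and margin $\gamma$, at any type, the tester above returns the network's decision on all arguments. It performs at most $4n^2/\gamma^2$ runs, and so makes at most $4n^3/\gamma^2$ calls.

*Outline of Proof.* Two lemmas justify the change of variables. We write $[P]$ for the indicator of $P$.

> **Lemma 1 (Programs and tables have the same neurons).** Every tuple of arguments $a$ has a table $x=x(a)$ with $[\![a]\!](\xi,\eta)=[\mathrm{out}(x,\xi)=\eta]$ for all $\xi,\eta$. Conversely, every table $x$ satisfies this equation for some $a$.

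> **Lemma 2 (A run reads every address that fits its test).** The log of the run $\xi$ on $a$ determines $x(a)$ at every address that fits $\xi$.

The next two lemmas bound the cost of a round. Call two addresses *rivals* if their histories separate through different steps or opposite boolean replies. No run visits both, so linear neurons can only add their contributions. A bounded sum has few terms large enough to cross the margin.

> **Lemma 3 (Coupled sets contain few rivals).** A coupled set contains at most $1/\gamma$ pairwise rivals.

Linear typing makes rivals the only obstacle to reading many addresses at once. Different parts of a run use disjoint ports, so tests for those parts can be merged.

> **Lemma 4 (Few rivals need few tests).** Every set $S$ of addresses has a subset $K$ of pairwise rivals and a list of $|K|$ tests such that each address in $S$ fits one of them.

Each round thus costs at most $1/\gamma$ runs. The last lemma bounds the number of rounds.

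> **Lemma 5 (Each round finds a way to change the decision).** Let $S$ be maximal among the sets coupled under $\rho$. Every table extending $\rho$ can be changed within $S$ so that $F$ changes.

The sets from different rounds are disjoint. Markov's inequality for polynomials allows at most $4n^2/\gamma$ disjoint changes of this kind. Details are in B.1–B.6.

When every $A_i$ is boolean or first-order, the proof gives $k^2/\gamma^2$ runs, whatever the arities. The tester then reads at most $k^3/\gamma^2$ truth table entries.

## 5 Limits

### 5.1 Linear neurons can save calls

The overhead in Theorem 2 cannot be made linear.

> **Theorem 3 (Some neurons need nearly quadratically many calls).** Let $\ell\ge1$ and $1\le T\le2^\ell$. There is a network with first-order arguments, size $n=\Theta(2^\ell\ell^3)$ and margin $\gamma=1/(2T-1)$ with the following property. Every deterministic black-box algorithm for its decision makes at least
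> $$T\,4^\ell=\Omega\!\left(\frac{n^2}{\gamma\log^6n}\right)$$
> calls on some arguments. For $T=1$ the network is discrete and all entries of $W_{\mathsf{tt}}$ are 0 or 1.

*Outline of Proof.* We adapt the pointer function of Göös, Pitassi and Watson [12], which is a sum of short, mutually exclusive conjunctions. A network is more restricted than a polynomial, since each product can use only one entry of each argument. We therefore store each cell $\ell$ times, so that any two columns place some copy in different arguments. We also force the pointers to visit distinct rows. Details are in B.8.

For networks like the one with $T=1$, the exponent 2 is exact.

> **Theorem 4 (Zero-one neurons decompile quadratically).** If $W$ is discrete and all entries of $W_{\mathsf{tt}}$ are 0 or 1, then a tester computes its decision with $2n$ runs, and so with at most $2n^2$ calls.

*Outline of Proof.* Any two accepting runs disagree at some address, so checking one makes progress on all the others. Details are in B.9.

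### 5.2 Nonlinear neurons

One relu is enough to break Theorem 2. If $N$ counts the true entries of a single truth table, then $1-2\,\mathrm{relu}(1-N)$ has margin 1. Its decision requires reading all $2^{n-1}$ entries in the worst case. Polynomial nonlinearities behave better.

> **Theorem 5 (Polynomial neurons decompile to testers).** If a score with margin $1/3$ is a polynomial of degree $q$ in the numbers $[\![a]\!](\xi,\eta)$, then a tester computes its decision with $O(q^4n^2)$ runs. No bound $q^{4-\varepsilon}\,\mathrm{poly}(n)$ with $\varepsilon>0$ holds.

*Outline of Proof.* In Lemma 3 we replace the argument about sums by the degree theorem of [10]. Details are in B.10.

### 5.3 Neurons that are only sometimes confident

Confidence must hold on all arguments. The Forrelation of two functions on $\ell$ bits is bilinear in their truth tables and lies in $[-1,1]$, so it is the score of a network of size $2\ell+2$. Aaronson and Ambainis [15] show that distinguishing $s\ge3/5$ from $|s|\le1/100$ takes $\Omega(2^{\ell/2}/\ell)$ queries, even with randomness.

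## 6 Related Work

### 6.1 Compiling to neurons

Cajal [1] and its extension with iteration [2] come with proofs that programs are implemented by neurons. Neither paper describes the vectors outside the image of the compiler. Valiron and Zdancewic [3] find undefinable vectors in a model over finite fields, and make them definable by adding linear combinations of terms. Tasson [4] obtains completeness at first-order boolean types using barycentric combinations. Those results add linear algebra to the language. We keep the language discrete and measure the cost of doing so.

### 6.2 Game semantics

Tables are a finite, linear form of innocent strategies [5], played in call-by-value order [6]. Reading a program back from a table is the usual definability argument. The higher-order network in Theorem 1 makes an observation like the `catch` of Cartwright and Felleisen [7]. We use strategies to obtain independent coordinates on the set of programs.

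### 6.3 Query complexity

Our loop and Lemma 5 adapt Midrijānis's algorithm, which queries maximal monomials [9]. Counting rounds with Markov's inequality follows Nisan and Szegedy [8]. Theorem 4 adapts the standard argument for unambiguous certificates. Equation (1) is the CHSH expression [14], which is also Ambainis's function of degree two [13]. Lemma 4 is an instance of the argument that cographs are perfect [21].

These query bounds concern strings of independent symbols, which in Cajal means first-order arguments. Lemmas 1, 2 and 4 carry them to every type. Lemma 3 improves on the general bound even for first-order arguments. Approximation by a polynomial of degree $k$ gives $O(k^4)$ queries [10], and that exponent is optimal [11]. When the polynomial is linear in each of $k$ disjoint blocks, we obtain $O(k^3)$. Kothari [17] recently improved the cubic bound for derandomizing query algorithms, but a network with signed weights need not come from a randomized algorithm.

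### 6.4 Indefinite causal order

Higher-order linear maps that are valid on all valid inputs also arise in the study of causal structure [19, 20]. The closest quantitative work is by Abbott, Mhalla and Pocreau [18]. They show that deterministic processes with first-order slots save at most quadratically many queries, and exhibit a separation with exponent $\log_34$. In our terms their processes are discrete networks in which both rows have entries 0 or 1. We allow higher types, real weights and approximate answers. The network in Theorem 3 has this form in only one row, so it does not improve their separation within their model.

## 7 Discussion

Compiler correctness says that discrete programs can be replaced by linear neurons. We have shown that confident linear neurons can be replaced by discrete programs, once those programs may copy and log. Each decision of a confident hypernetwork is then certified by a short list of test logs: any arguments producing the same logs receive the same decision.

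Three questions remain. First, for general discrete networks we place the number of calls between $n^2/\log^6n$ and $n^3$, and we do not close this gap. With first-order arguments, a lower bound of $n^{2+\varepsilon}$ truth table entries would separate decision tree depth from degree superquadratically. To our knowledge that problem is open [16].

Second, we bound the interaction with the arguments, but not the size of the tester or the time needed to construct it. Our decompiler finds coupled sets by exhaustive search.

Third, the log is necessary because networks can distinguish equivalent programs. For networks whose decisions respect contextual equivalence, we do not know whether a pure program can achieve polynomial overhead.

## A Definitions

### A.1 Sorts and replies

Give each function-typed input port $p$ a variable $g_p$ of its type. A *sort* $(\Delta,o)$ consists of a set $\Delta$ of such ports and an output port $o$, none inside another. Its *scope* is the set of ports equal to or inside these. A *program of sort* $(\Delta,o)$ has the type of $o$ in the context $\{g_p:p\in\Delta\}$.

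The *replies* at a boolean input port $p$ are $\mathsf{tt}$ and $\mathsf{ff}$, and a test $\xi$ *selects* the reply $\xi(p)$. At a function-typed input port the only reply is $g_p$, which every test selects. Write $\Delta+p$ for $\Delta$ in the first case and $\Delta\cup\{p\}$ in the second.

### A.2 Steps

The steps available at the sort $(\Delta,o)$, and the sorts of their children, are as follows.

| Step | Condition | Children |
|---|---|---|
| $\mathsf{ret}\ b$ | $o$ is boolean and $\Delta=\emptyset$ | none |
| $\mathsf{ret}\ \lambda$ | $o=p\multimap o'$ | a *reply child* $(\Delta+p,\,o')$ for each reply at $p$ |
| $\mathsf{call}(p,\Delta_1)$ | $p=o'\multimap p'$ and $\Delta=\{p\}\sqcup\Delta_1\sqcup\Delta_2$ | an *argument child* $(\Delta_1,o')$, and a *reply child* $(\Delta_2+p',\,o)$ for each reply at $p'$ |

Every sort has at least one step. The scope of a child is strictly contained in that of its parent. An argument child and a reply child of one step have disjoint scopes. A boolean port at which a step takes a reply lies in the parent's scope and in no child's scope.

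### A.3 Addresses and tables

Addresses form a finite forest whose roots have sorts $(\emptyset,A_i)$. Directly below each address there is one address for each available step and each child of that step. A *table* $x$ assigns an available step to every address.

An address is *live* in $x$ if $x$ chooses every step on the path to it. It *fits* $\xi$ if $\xi$ selects every reply on that path. The run $\xi$ *visits* the live addresses that fit $\xi$. We use two observations.

▷ **(V1)** At or below a visited address, the run visits exactly one $\mathsf{ret}$ for each output port in scope, exactly one $\mathsf{call}$ for each function-typed input port in scope, and nothing else. This follows from A.2 by induction on scope.

▷ **(V2)** The visited addresses can be found from the roots by reading $x$ only at visited addresses. Any table that agrees with $x$ there has the same run.

By (V1), a run visits at most $2n$ addresses and returns one boolean at each boolean output port. These booleans form $\mathrm{out}(x,\xi)$.

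Two addresses are *rivals* if their paths leave a common address through different steps, or through opposite boolean replies to one step. Neither is then an ancestor of the other, and no run visits both.

### A.4 The table of a program

Count variables as values. Reduce $(\lambda x.e)\,v$ and conditionals on constants inside the contexts

$$E::=[\,]\mid E\,e\mid v\,E\mid\mathsf{if}\ E\ \mathsf{then}\ e\ \mathsf{else}\ e.$$

Reduction preserves sorts. It also preserves compiled vectors, by linearity and substitution. To see that it terminates, measure size by counting only the larger branch of each conditional. Linear substitution of $v$ for a variable in $e$ gives size $|e|+|v|-1$, so every reduction decreases size.

Since no free variable is boolean, a program of sort $(\Delta,o)$ reduces to a value or to some $E[g_p\,v]$. Attach $a_i$ to the $i$-th root, and define $x(a)$ by reducing the program attached to each address.

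▷ If it reaches a boolean $b$, choose $\mathsf{ret}\ b$.

▷ If it reaches a function value $v$, choose $\mathsf{ret}\ \lambda$. Attach $v\,r$ to the child for reply $r$.

▷ If it reaches $E[g_p\,v]$, choose $\mathsf{call}(p,\Delta_1)$, where $\Delta_1$ indexes the free variables of $v$. Attach $v$ to the argument child and $E[r]$ to the child for reply $r$.

The hole of $E$ is never inside a branch, so linear typing gives these programs the required sorts. Addresses that are not live receive default steps, fixed independently of $a$.

### A.5 The program of a table

Given $x$, define a program $e_u$ of the sort of each address $u$, starting from the leaves. Suppose the step at $u$ takes replies at a port $p''$, and write $e_r$ for the program at the child for reply $r$. Let

$$C=\lambda z.\,\mathsf{if}\ z\ \mathsf{then}\ e_{\mathsf{tt}}\ \mathsf{else}\ e_{\mathsf{ff}}\qquad\text{or}\qquad C=\lambda g_{p''}.\,e_{g_{p''}},$$

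according to whether $p''$ is boolean. Then $e_u$ is $b$ for $\mathsf{ret}\ b$, is $C$ for $\mathsf{ret}\ \lambda$, and is $C\,(g_p\,e_{\mathrm{arg}})$ for a call to $p$ whose argument child has program $e_{\mathrm{arg}}$. These programs are linearly typed by A.2. Roots admit only $\mathsf{ret}$ steps, so their programs are closed values.

## B Proofs

### B.1 Theorem 2 (Confident neurons decompile to testers)

*Proof.* Rescale $W$. By the second half of Lemma 1, $\gamma\le|s(x)|\le1$ on every table. By the first half, the decision on $a$ is $F(x^*)$, where $x^*=x(a)$.

By Lemma 2, $x^*$ always extends $\rho$, so any returned answer is correct. If $F$ is not constant on the extensions of $\rho$, two extensions differing at one address have different values. That address forms a coupled set, so the tester can proceed. By Lemmas 3 and 4, each round uses at most $1/\gamma$ runs.

Suppose the tester performs $R$ rounds, with sets $S_1,\dots,S_R$. Each set is revealed in its round, so the sets are disjoint. By Lemma 5, each $S_j$ supports a change to $x^*$ which changes $F$. For $z\in\{0,1\}^R$, let $P(z)$ be the score after making the changes with $z_j=1$.

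Put $d=2n$. By (V1) and (V2), each summand of (2) is determined by adaptively reading at most $d$ entries. Each entry depends on at most one $z_j$. So each summand is a decision tree of depth at most $d$ in $z$, and $P$ is a multilinear polynomial of degree at most $d$.

Let $Q(\theta)=P(\theta,\dots,\theta)$. For $\theta\in[0,1]$ this is an average of scores, so $|Q(\theta)|\le1$. Markov's inequality says that a polynomial of degree at most $d$, bounded by 1 in absolute value on $[0,1]$, has derivative at most $2d^2$ in absolute value there. With $\mathbf e_j$ the $j$-th unit vector,

$$Q'(0)=\sum_{j=1}^R\big(P(\mathbf e_j)-P(0)\big).$$

These terms have the same sign and absolute value at least $2\gamma$. Hence $R\le d^2/\gamma$, and there are at most $d^2/\gamma^2=4n^2/\gamma^2$ runs.

If every $A_i$ is boolean or first-order, a run visits only $k$ addresses that have a choice of step. We may then take $d=k$. ∎

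### B.2 Lemma 1 (Programs and tables have the same neurons)

*Proof.* Fix $(\xi,\eta)$. It names a basis vector at every port. For $e$ of sort $(\Delta,o)$, compile $e$ with each $g_p$ assigned the basis vector named at $p$. Let $\langle e\rangle$ be the coefficient of the basis vector named at $o$. A reply $r$ selected by $\xi$ compiles to the basis vector named at its port. We have three identities.

▷ For a boolean $b$ at port $o$, $\langle b\rangle=[\eta(o)=b]$.

▷ For a function value $v$, $\langle v\rangle=\langle v\,r\rangle$. Both sides are the same matrix entry.

▷ For $p=o'\multimap p'$, $\langle E[g_p\,e']\rangle=\langle e'\rangle\,\langle E[r]\rangle$. Indeed, $g_p$ is a matrix with a single 1, so $g_p\,e'$ compiles to $\langle e'\rangle$ times the basis vector named at $p'$. Now apply substitution and linearity to the hole of $E$.

Consider the programs attached in A.4. By these identities and induction from the leaves, the coefficient of the program at a visited address is the product of $[\eta(o)=b]$ over the visited steps $\mathsf{ret}\ b$ at or below it. The same induction applies to the programs of A.5, taking $E=C\,[\,]$ and using that $C\,r$ reduces to $e_r$. In both cases, multiplying over the roots gives $[\mathrm{out}(x,\xi)=\eta]$. ∎

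### B.3 Lemma 2 (A run reads every address that fits its test)

*Proof.* A function mock is a value and does nothing until applied. So execution with mocks follows the reductions of A.4, with `mock p` in place of $g_p$. It logs the visited steps in depth-first order, with argument children before reply children.

The log omits only the set $\Delta_1$ of each call. By (V1), this is the set of ports in $\Delta$ that are called between `Call p` and `Resume p`. Working down from the roots, we recover every visited address and its step. Any other address that fits $\xi$ is not live, so it holds its default step. ∎

### B.4 Lemma 3 (Coupled sets contain few rivals)

*Proof.* Suppose $\partial(S;x,x')\ne0$, and let $K\subseteq S$ be a nonempty set of pairwise rivals. We have

$$\partial(S;x,x')=\sum_{B\subseteq S\setminus K}(-1)^{|B|}\,\partial(K;x^B,x'),$$

so some term is nonzero. That term describes a cube of tables, indexed by $z\in\{0,1\}^K$, which agree outside $K$. On this cube $F$ has degree $|K|$, and in particular depends on every coordinate.

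Fix a test $\xi$. Whether its run visits $u\in K$ depends only on entries at proper ancestors of $u$, which lie outside $K$. The run visits at most one member of $K$, and this member is the same throughout the cube. By (V2), $\mathrm{out}(\cdot,\xi)$ depends on at most one coordinate of $z$. By (2), the score on the cube has the form

$$s=c+\sum_{u\in K}c_uz_u.$$

Changing $z_u$ changes the sign of $s$ somewhere, so $|c_u|\ge2\gamma$. Also $\sum_u|c_u|=\max s-\min s\le2$. Hence $|K|\le1/\gamma$. ∎

### B.5 Lemma 4 (Few rivals need few tests)

*Proof.* Let $S_u$ be the part of $S$ at or below $u$. We construct a set $K_u\subseteq S_u$ of pairwise rivals and a list of $|K_u|$ partial tests on the scope of $u$. For each $v\in S_u$, some test in the list will select all replies between $u$ and $v$.

Work upwards from the leaves. For each step available at $u$, do the following.

▷ Concatenate the lists of its reply children, extending each test by that child's boolean reply if there is one. Take the union of their sets. Addresses under opposite replies are rivals, so this union consists of pairwise rivals.

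▷ If there is an argument child, merge its list with the previous list position by position, padding the shorter one with empty tests. The two lists concern disjoint ports, so there are no conflicts. Keep the larger of the two sets of rivals.

Now concatenate the lists of all steps and take the union of their sets. Addresses under different steps are rivals, so the union again consists of pairwise rivals. If it is empty and $u\in S$, use $K_u=\{u\}$ and one empty test. In every case the list and the set have equal size.

The roots have disjoint scopes. Merge their lists position by position, keep the largest set, and complete the tests arbitrarily. ∎

### B.6 Lemma 5 (Each round finds a way to change the decision)

*Proof.* Let $x,x'$ witness that $S$ is coupled under $\rho$. For a table $y$ extending $\rho$, let $\hat y$ follow $x$ on $S$ and $y$ elsewhere, and put $D(y)=\partial(S;\hat y,x')$. Then $D(x)\neq0$.

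Suppose $D$ is not constant. Then $D(y)\ne D(y')$ for two extensions differing at a single address $v$, which lies outside $S$ and the domain of $\rho$. We have $D(y)-D(y')=\partial(S\cup\{v\};\hat y,x'')$, where $x''$ follows $x'$ on $S$ and $y'$ elsewhere. So $S\cup\{v\}$ is coupled under $\rho$, contradicting maximality.

Therefore $D(y)\ne0$ for every extension $y$. So $F$ is not constant on the tables agreeing with $y$ outside $S$, and on one of them it differs from $F(y)$. ∎

### B.7 Theorem 1 (Discrete neurons are programs only at the simplest types)

*Proof.* By Lemma 1, the entries of $[\![a_i]\!]$ for any fixed test sum to 1. Networks can therefore ignore arguments and use constants. Also, nested conditionals define every first-order truth table in Cajal.

▷ **Case: at most one function argument, which is first-order.** With no function argument, nested conditionals define the decision. Otherwise call the function $f$ and fix the boolean arguments. Then $y_{\mathsf{tt}}$ is an affine function of the truth table bits of $f$, with values in $\{0,1\}$. Each nonzero coefficient has absolute value 1, and these absolute values sum to at most 1. So the decision depends on at most one entry, and has the form $\mathsf{if}\ f\,b_1\cdots b_l\ \mathsf{then}\ b\ \mathsf{else}\ b'$. Branch on the boolean arguments and place these programs at the leaves.

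▷ **Case: two or more function arguments, all first-order.** Choose two and fix all but their first parameters to $\mathsf{tt}$. With $s$ as in (1), the outputs $\frac12(1+s),\frac12(1-s)$ define a discrete network.

Suppose a Cajal program agrees with it. A variable of type $2\multimap2$ can be padded to any first-order function type, discarding each extra boolean $z$ by $\mathsf{if}\ z\ \mathsf{then}\ e\ \mathsf{else}\ e$. Fixing the remaining arguments gives a boolean program with free variables $f,g:2\multimap2$ which computes (1). Reduced as in A.4, it calls one variable on a constant, calls the other on a constant determined by the reply, and returns. It depends on at most three of $f_1,f_2,g_1,g_2$. But (1) depends on all four.

▷ **Case: some $A_i$ has a function-typed parameter $o'\multimap p'$.** Let $o$ be the final boolean port of $o'$, and fix a test $\xi_0$. Set $W_b(\xi,\eta)=[\xi=\xi_0]\,[\eta(o)=b]$. This network is discrete by Lemma 1.

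For each $b$, take a table whose boolean $\mathsf{ret}$ steps return $b$ at $o$ and $\mathsf{tt}$ at all other ports. Let $a^b$ be its arguments from A.5. The network decides $b$ on $a^b$. Now interpret programs as ordinary functions between sets. By induction over the addresses whose paths use only reply children, each component of $a^b$ is $\mathsf{tt}$ or the constant function with final result $\mathsf{tt}$. So $a^{\mathsf{tt}}$ and $a^{\mathsf{ff}}$ have the same interpretation, and every pure simply typed program returns the same boolean on both. ∎

### B.8 Theorem 3 (Some neurons need nearly quadratically many calls)

*Proof.* Let $m=2^\ell$. Take $T$ grids, each with $2m$ rows and with $m$ columns indexed by $\ell$-bit strings. Each cell has $\ell$ *copies*. A copy holds $c=2\ell+3$ bits, enough to encode the symbols $\mathsf{one}$, $\mathsf{start}(u)$, $\mathsf{zero}(u)$ and $\mathsf{zero}(\bot)$, where $u$ is a cell of the grid.

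**Arguments.** For each row $i$, index $h\le\ell$ and bit $\beta$, take a *bank* of $c$ first-order arguments. Each has $2\ell$ parameters, which name a grid and a column. Copy $h$ of cell $(i,j)$ is stored in bank $(i,h,j_h)$, one bit per argument, at the entry naming its grid and $j$. Other entries are ignored. The size is $n=4m\ell c(2\ell+1)=\Theta(m\ell^3)$.

**Witnesses.** A *witness* consists of a grid, a column $j$, a cell $u_0$ in that column, and a sequence of cells $u_1,\dots,u_{m-1}$. The sequence has one cell in each other column, and its cells lie in distinct rows. Put $u_m=\bot$. The witness *holds* if both of the following are true.

▷ All copies of $u_0$ hold $\mathsf{start}(u_1)$, and all other copies in column $j$ hold $\mathsf{one}$.

▷ For $1\le t<m$, copy $h$ of $u_t$ holds $\mathsf{zero}(u_{t+1})$, where $h$ is the first position at which the column of $u_t$ differs from $j$.

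At most one witness holds in each grid. Indeed, a witness for column $j$ requires a $\mathsf{zero}$ in every other column, which rules out witnesses for those columns. For a fixed column, the pointers determine the witness.

A witness reads at most one entry of each argument. Column $j$ uses each bank $(i,h,j_h)$ once. The sequence uses banks of the form $(i,h,1-j_h)$, with distinct rows $i$. So the indicator of a witness is a product with one factor per argument, either a matrix entry or the constant 1. Writing each constant as in B.7 expresses the indicator as a sum of entries of $[\![a]\!]$.

**The network.** Let $y_{\mathsf{tt}}$ be the number of witnesses that hold, and let $y_{\mathsf{ff}}=1-y_{\mathsf{tt}}$. The score is an odd integer between $-1$ and $2T-1$, which gives the margin. For $T=1$ the network is discrete. The entries of $W_{\mathsf{tt}}$ are nonnegative integers. For $T=1$ none exceeds 1, since any given $[\![a]\!](\xi,\eta)$ equals 1 for suitable constant functions, and $y_{\mathsf{tt}}\le1$.

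**The adversary.** A first-order argument reveals information only when fully applied, and each such call touches at most one cell. The adversary keeps all copies of a cell equal. For each grid it maintains a *head*, initially $\bot$.

The first $m$ distinct cells touched in a column hold $\mathsf{one}$. The column is then *closed*. Its other $m$ cells receive $\mathsf{zero}(\mathrm{head})$, and one of them becomes the new head. The adversary chooses it in a row used by no earlier head of that grid, which is possible because there are at most $m-1$ earlier heads.

After fewer than $Tm^2$ calls, some column $j$ of some grid is still open. There are two completions consistent with all answers.

▷ Close every column, by touching further cells. Every column now contains a $\mathsf{zero}$, so no witness holds.

▷ Close every column except $j$. Put $\mathsf{start}(\mathrm{head})$ in an untouched cell of $j$ and $\mathsf{one}$ in the rest. The heads of this grid, in reverse order, complete a witness that holds.

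Both completions are truth tables of Cajal programs, and their decisions differ. So $Tm^2$ calls are necessary. ∎

### B.9 Theorem 4 (Zero-one neurons decompile quadratically)

*Proof.* By Lemma 1, every table $x$ satisfies

$$\sum_\xi W_{\mathsf{tt}}\big(\xi,\mathrm{out}(x,\xi)\big)\in\{0,1\}.$$

A *certificate* is a test $\xi$ together with the entries it visits in some table whose $\xi$-summand is 1. It has at most $2n$ entries. By (V2), the decision is true exactly on the tables that extend a certificate.

No table extends two distinct certificates. With equal tests, (V2) would make the certificates equal. With different tests, the sum would be at least 2. So any two certificates disagree at a shared address.

The tester keeps the revealed entries $\rho$. It returns false if no certificate is consistent with $\rho$, and true if $\rho$ contains one. Otherwise it chooses a consistent certificate and runs its test, which reveals all addresses of that certificate.

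Every other consistent certificate disagreed with the chosen one somewhere. That address was unknown before the run and is known after it. So each run lowers the number of unknown addresses in every certificate that remains consistent, and the tester stops within $2n$ runs. ∎

### B.10 Theorem 5 (Polynomial neurons decompile to testers)

*Proof.* Define $s(x)$ by substituting $[\mathrm{out}(x,\xi)=\eta]$ for $[\![a]\!](\xi,\eta)$, and use the tester of Section 4.3. After rescaling, Lemma 1 gives $1/3\le|s(x)|\le1$ on every table.

We use [10, Theorem 4]: if a polynomial of degree $q$ takes values in $[0,1]$ on a Boolean cube and approximates a Boolean function within $1/3$ everywhere, then that function has degree $O(q^2)$.

On the cube in B.4, each indicator depends on at most one coordinate. So $(1+s)/2$ has degree at most $q$ and approximates $(1+F)/2$, which has degree $|K|$. Hence $|K|=O(q^2)$, and by Lemma 4 each round uses $O(q^2)$ runs. In B.1 the polynomial $P$ now has degree at most $2nq$, so there are $O(n^2q^2)$ rounds. This proves the upper bound.

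For the lower bound, [11] gives total Boolean functions on $\mathrm{poly}(q)$ bits with approximate degree at most $q$ and decision tree depth $\Omega(q^4/\mathrm{polylog}\,q)$; see also [10, Table 1]. Store the bits in the truth table of a single first-order argument. Then $n=O(\log q)$, and each run reads one bit. ∎
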